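# Limits of Neighborhood Recovery using Penalized Likelihood with a Sparse Cholesky Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to fit a Gaussian Markov random field is to order the sites, penalize the modified Cholesky factor of the precision matrix, and read the neighborhoods from the zeros of the estimated precision matrix. We determine how accurate the last step can be. For the weighted $L_1$ penalty, with fixed or least squares adaptive weights, our lower bounds hold with probability one, simultaneously for all orderings and all values of the tuning parameter. On nearest neighbor grids of dimension two, three and four, we find the exact trade-off between true and false edges, up to boundary terms. In the plane, the number of errors is asymptotically at least a quarter of the number of true edges, and suitable weights attain this fraction. For convex translation invariant neighborhoods in the plane, the proportion of errors can tend to zero if and only if the convex hull of the neighborhood is the difference body of a lattice polygon.

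**Key words:** Cholesky decomposition; false discoveries; Gaussian Markov random fields; LASSO; lattice polygons; moral graphs

## 1 Introduction

The neighborhood structure of a Gaussian Markov random field (GMRF) is the zero pattern of its precision matrix. Building on Huang et al. (2006), Zhu and Liu (2007) estimate this matrix from replicated spatial data by ordering the sites and placing a weighted $L_1$ penalty on the modified Cholesky factor. They report the proportions of zeros and non-zeros identified correctly, and they use the estimated zeros to draw neighborhoods of rainfall stations. Their oracle property, however, concerns the zeros of the factor. This leaves open how far the estimated neighborhoods could be improved by a better ordering, better weights, better tuning or more data.

Two lines of earlier work bear on the question. The first studies fill-in. An ordering without fill-in exists only for chordal graphs (Rose, 1970), and every ordering of a square grid with $n$ sites has fill-in of order at least $n\log n$ (Hoffman et al., 1973). These results describe the exact factor. They do not constrain a penalized estimate, which is free to discard the fill-in.

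The second line studies moral graphs (Lauritzen and Spiegelhalter, 1988). The precision matrix of a recursive system has the moral graph as its support unless terms cancel, and Loh and Bühlmann (2014) exclude cancellation by an assumption on the true parameter. Recognizing moral graphs is NP-complete (Verma and Pearl, 1993; see also Li et al., 2019). The closest result to ours is due to Roberts and Sheng (1998), who call these graphs phylogeny graphs. It implies that a triangle-free moral graph is a forest, so a moral graph with no false edges contains at most $n-1$ grid edges. We know of no earlier sharp bound when false edges are allowed.

In this paper we find the entire trade-off for nearest neighbor grids of dimension at most four, and its order of magnitude in high dimension. We also classify the convex planar neighborhoods that the method can reproduce. The argument has two steps. A dimension count first shows that the estimate itself has at most one cancellation, however it is tuned. The true edges that are found must therefore be shared among only $n$ cliques, one for each row of the factor. We then count the false edges this forces. The difficulty is that one false edge can serve many cliques, and we control this by counting pairs consisting of a site and a true edge.

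Section 2 describes the estimators and reduces the problem to moral graphs. Section 3 treats nearest neighbor grids, and Section 4 treats larger neighborhoods and Voronoi neighbors. Section 5 contains some discussion. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The Estimators

Let $\mathbf Z_i\in\mathbb R^T$ contain the $T$ observations at site $i$, for $i=1,\dots,n$. We assume only that $(\mathbf Z_1,\dots,\mathbf Z_n)$ has a Lebesgue density, which holds for independent copies of any nonsingular GMRF.

Given an ordering of the sites, write the precision matrix as $(I-B)'D^{-1}(I-B)$. Here $B$ is strictly lower triangular and $D=\mathrm{diag}(\delta_1,\dots,\delta_n)$ has positive diagonal. An *estimate* is any local minimizer $(\hat B,\hat D)$ of

$$\frac T2\sum_{i}\log\delta_i+\sum_{i}\frac1{2\delta_i}\Big\|\mathbf Z_i-\sum_{j<i}b_{ij}\mathbf Z_j\Big\|^2+P_\lambda(B,D),\qquad\lambda\ge0. \tag{1}$$

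We allow three kinds of penalty.

**(P1)** $P_\lambda=\lambda\sum_{j<i}w_{ij}|b_{ij}|$ with nonrandom weights $w_{ij}\in[0,\infty]$. An infinite weight denotes the constraint $b_{ij}=0$.

**(P2)** The same penalty with $w_{ij}=1/|\tilde b_{ij}|$, where $T\ge n$ and $\tilde B$ is the unpenalized estimate.

**(P3)** $P_\lambda(B,D)$ is a nonrandom semialgebraic function of $(\lambda,B,D)$. For each $\lambda$ and each zero pattern of $B$, it is differentiable in $D$ and the non-zero entries of $B$. In this case we consider only estimates with fewer than $T$ non-zeros in each row of $\hat B$, which is no restriction if $T\ge n$.

Cases (P1) and (P2) cover the distance based weights and the sample based weights suggested by Zhu and Liu (2007). Case (P3) includes the $L_0$ penalty, SCAD (Fan and Li, 2001), and the penalties of Yu and Bien (2017) and Khare et al. (2019).

The estimated graph $\hat G$ joins two sites when the corresponding entry of $(I-\hat B)'\hat D^{-1}(I-\hat B)$ is non-zero.

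### 2.2 Moral Graphs

Suppose that the sites are ordered and that each site $i$ is the last element of a set $F_i$, called its *family*. Join two sites whenever they lie in a common family. A graph obtained in this way is called *moral*. The moral graph of $\hat B$ is the one with families $F_i=\{i\}\cup\{j:\hat b_{ij}\ne0\}$.

**Theorem 1** *Fix a penalty of type (P1), (P2) or (P3) for each ordering.*

*(1). With probability one, for all orderings, all $\lambda\ge0$ and all estimates, $\hat G$ is the moral graph of $\hat B$ with at most one edge deleted.*

*(2). If $\lambda$ is restricted to a fixed countable set, then with probability one no edge is deleted.*

Thus the ordering and $\lambda$ may be chosen by any rule, even one that knows the true graph. The penalty may also be chosen by the data from any countable list. The following converse holds.

**Lemma 1** *Every moral graph whose families have at most $T$ elements equals $\hat G$ almost surely, for its own ordering and some penalty (P1) with weights in $\{0,\infty\}$.*

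Let $G=(V,E)$ be the true graph. For another graph $H$ on $V$, an edge of $H$ is *found* if it belongs to $E$ and *false* otherwise. Let $TP$ and $FP$ be the numbers of found and false edges, and let $FN=|E|-TP$. The number of errors is $FN+FP$.

We state the remaining results for moral graphs. By Theorem 1, each lower bound holds almost surely for $\hat G$ with $FP+1$ in place of $FP$, and holds unchanged if $\lambda$ is chosen from a countable set. By Lemma 1, each construction is realized by a weighted $L_1$ estimator once $T$ reaches the largest family size.

## 3 Nearest Neighbor Grids

Let $V=\{1,\dots,m\}^d$ with $m\ge2$ and $n=m^d$, and let $G$ join sites at distance one. Then $|E|=dn(1-1/m)$. Constants in $O(\cdot)$ terms may depend on the dimension and the neighborhood, but not on $m$. Define

$$\varphi(x)=\max\Big\{0,\ \frac{x-1}2,\ \frac{3x}4-1\Big\}.$$

The next theorem shows that finding $x$ true edges per site costs $\varphi(x)$ false edges per site.

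**Theorem 2** *Let $d\in\{2,3,4\}$.*

*(1). Every moral graph satisfies*

$$FP\ge(n-1)\,\varphi\Big(\frac{TP}{n-1}\Big).$$

*(2). For every $x\in[0,d]$ there is a moral graph with*

$$TP=xn+O(m^{d-1}),\qquad FP=\varphi(x)n+O(m^{d-1}).$$

*It uses the lexicographic ordering and families of at most four sites.*

Since $\varphi$ has slope less than one, the number of errors is asymptotically smallest when almost all true edges are found. Table 1 gives the resulting constants. Its last row refers to regressing each site on its lexicographically earlier neighbors, as in the models of Datta et al. (2019). That choice produces two to three times as many false edges as necessary.

| | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| Minimum errors per site | 1/2 | 5/4 | 2 |
| Minimum errors per true edge | 1/4 | 5/12 | 1/2 |
| Minimum of $FP/(TP+FP)$ when $FN=o(n)$ | 1/5 | 5/17 | 1/3 |
| Errors per site using earlier neighbors | 1 | 3 | 6 |

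Table 1: Limits as $m\to\infty$. Minima are over all moral graphs.

The bound also applies to small grids. The stationary example of Zhu and Liu (2007) is a $5\times5$ grid with 40 edges. A moral graph that finds all of them has at least 8 false edges, and one with no false edges misses at least 16.

In high dimension the false edges far outnumber the true ones.

**Theorem 3** *Fix $\rho\in(0,1)$ and let $d\to\infty$. The $o(1)$ terms below are uniform in $m$.*

*(1). Every moral graph with $TP\ge\rho dn$ has $FP\ge(1-o(1))\,n(\rho d/\log_2d)^2$.*

*(2). Some moral graph has $TP\ge\rho dn-O(m^{d-1})$ and $FP\le(4+o(1))\,n(\rho d/\log_2d)^2$.*

Since $\rho$ is arbitrary, every moral graph makes at least $(1-o(1))|E|$ errors as $d\to\infty$. To first order, none does better than the empty graph.

## 4 General Neighborhoods

Let $N\ne\{0\}$ be a finite subset of $\mathbb Z^d$ with $0\in N=-N$. Now let $G$ join distinct sites $x,y\in\{1,\dots,m\}^d$ when $x-y\in N$. Let $K$ be the convex hull of $N$, and let $2k$ be its number of vertices.

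We call $K$ *factorable* if $K=P-P=\{p-p':p,p'\in P\}$, where $P$ is the convex hull of finitely many points of $\mathbb Z^d$. A translation invariant unilateral autoregression always has a factorable neighborhood. The failure of planar schemes to have finite unilateral representations goes back to Whittle (1954). The next theorem shows that the obstruction persists for arbitrary orderings and for families that vary from site to site.

**Theorem 4** *(1). If $K$ is not factorable, then every moral graph satisfies*

$$FN+k\,FP\ge n-O(m^{d-1}). \tag{2}$$

*(2). If $d=2$, $N=K\cap\mathbb Z^2$ and $K$ is factorable, then some moral graph has $FP=0$ and $FN=O(m)$ under the lexicographic ordering.*

For convex planar neighborhoods, the minimum number of errors is therefore either $O(\sqrt n)$ or of order $n$. One can decide which from the standard description of lattice polygons by their edge sequences (see Gao and Lauder, 2001).

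**Lemma 2** *Let $d=2$ and let $K$ have nonempty interior. Let $s_1,\dots,s_q$ be the steps between consecutive lattice points on its boundary, going from a vertex to the opposite vertex. Then $K$ is factorable if and only if $\sum_a\pm s_a=0$ for some choice of signs.*

For example, the Euclidean neighborhoods of squared radius 2, 4, 5 and 8 are factorable, while those of squared radius 1 and 9 are not. In particular, the eight-neighbor grid can be reproduced up to its boundary, although it contains the four-neighbor grid and so also has fill-in of order at least $n\log n$. Fill-in alone does not explain the errors.

Inequality (2) is sharp for an infinite family of neighborhoods. These arise from powers of the first order conditional autoregression, which are used to approximate Matérn fields (Lindgren et al., 2011).

**Proposition 1** *Let $N=\{x\in\mathbb Z^2:|x_1|+|x_2|\le r\}$ for an integer $r\ge1$. The minimum number of errors of a moral graph is $O(m)$ if $r$ is even, and $n/2+O(m)$ if $r$ is odd. For odd $r$ and each $\theta\in[0,1]$, some moral graph has*

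$$FN=(1-\theta)n+O(m),\qquad FP=\theta n/2+O(m).$$

For odd $r$ the construction uses the diagonal ordering that Zhu and Liu call natural. Hence both their default and their natural ordering attain the trade-off of Theorem 2 in the plane, given suitable weights.

For irregularly spaced sites, Zhu and Liu define neighbors by the Voronoi tessellation. The regular triangular lattice is factorable, with $P$ a triangle. In an irregular tessellation, sites of odd degree create a different obstruction.

**Proposition 2** *Let $G$ be a planar graph with maximum degree $\Delta$, no four mutually adjacent vertices, and $\omega$ vertices of odd degree. Every moral graph satisfies*

$$4\,FN+8\Delta\,FP\ge\omega-2(3n-|E|).$$

For the Voronoi neighbors of sites in general position in the whole plane, $3n-|E|=h+3$, where $h$ is the number of sites on the convex hull. Under the hypotheses of Proposition 2, a positive proportion of errors is therefore unavoidable when $\Delta$ is bounded, $h=o(n)$, and a positive proportion of the sites have odd degree.

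## 5 Discussion

We have shown that, for the penalties (P1)–(P3), no ordering, tuning rule or sample size allows the zeros of the estimated precision matrix to recover a large nearest neighbor grid. The limitation comes from the parameterization. When degrees are bounded and the non-zero partial correlations are bounded away from zero, other methods recover the graph exactly, with high probability, from $O(\log n)$ replicates (Misra et al., 2020).

Our constructions choose the weights with knowledge of $G$. They show that the lower bounds cannot be raised, but they do not show that distance based weights attain them. The bounds also concern exact zeros only, and are compatible with accurate covariance estimation and prediction. They do not apply if the estimated precision matrix is thresholded afterwards, or if its entries are penalized directly as in Yuan and Lin (2007).

We have not determined the exact trade-off for $d\ge5$, or the best coefficient of $FP$ in (2) for a general polygon.

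## Appendix

**Proof of Theorem 1:** We use two facts about semialgebraic sets (van den Dries, 1998, Chapter 4). A projection does not increase dimension. If a set projects into a set of dimension $a$ with all fibers of dimension at most $b$, then it has dimension at most $a+b$.

There are finitely many orderings and zero patterns, so fix one of each. Put $A_i=F_i\setminus\{i\}$. Let $\Theta$ be the set of pairs $(B,D)$ with exactly this zero pattern. Its dimension is $p=\sum_i(|A_i|+1)$. After discarding a semialgebraic null set of data, any $\min(n,T)$ of the vectors $\mathbf Z_i$ are linearly independent, and under (P2) all $\tilde b_{ij}$ are non-zero.

*Step 1: cancellation in the parameter space.* Let $U=D^{-1/2}(I-B)$. The entries $u_{ij}$, $j\in F_i$, are non-zero and form coordinates on $\Theta$. The $(j,l)$ entry of the precision matrix is

$$q_{jl}=\sum_{i:\ j,l\in F_i}u_{ij}u_{il}.$$

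For $j\ne l$, it vanishes unless $\{j,l\}$ is an edge of the moral graph. If $j,l\in F_i$, then $\partial q_{jl}/\partial u_{ij}=u_{il}\ne0$. Hence the set $\Theta_1\subset\Theta$ on which some edge cancels has dimension at most $p-1$.

Given two distinct edges, each has an endpoint outside the other. Each of the two functions $q$ therefore has a non-zero derivative in a variable on which the other does not depend, and their gradients are linearly independent. So the set $\Theta_2$ on which at least two edges cancel has dimension at most $p-2$.

*Step 2: stationarity.* Let $R_i=\mathbf Z_i-\sum_jb_{ij}\mathbf Z_j$. An estimate in $\Theta$ satisfies

$$\mathbf Z_j'R_i=\delta_i\frac{\partial P_\lambda}{\partial b_{ij}}\quad(j\in A_i),\qquad \|R_i\|^2=T\delta_i+2\delta_i^2\frac{\partial P_\lambda}{\partial\delta_i}. \tag{3}$$

We may assume $|A_i|<T$ for all $i$. Only (P1) needs an argument. If $|A_i|\ge T$, then $R_i=\sum_{j\in A_i}c_j\mathbf Z_j$ for some $c$. Replace $b_{ij}$ by $b_{ij}+sc_j$ and $\delta_i$ by $(1-s)^2\delta_i$. For small $|s|$, the objective (1) equals $T\log(1-s)$ plus an affine function of $s$. This is strictly concave, contradicting local minimality.

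*Step 3: data compatible with a given estimate.* Fix $(\lambda,B,D)$ and $\mathbf Z_1,\dots,\mathbf Z_{i-1}$. We claim that (3) confines $\mathbf Z_i$ to a set of dimension at most $T-|A_i|-1$.

Under (P1) and (P3), the right sides of (3) are fixed. So $R_i$ lies in the intersection of a sphere with an affine space of dimension $T-|A_i|\ge1$, and the claim follows.

Under (P2), write $\mathbf Z_i=\sum_{j<i}\tilde b_{ij}\mathbf Z_j+\xi$, with $\xi$ orthogonal to the earlier vectors. Let $\Gamma$ be their Gram matrix, and let $b_i,\tilde b_i$ be the coefficient vectors of row $i$. The first part of (3) gives

$$\tilde b_{ij}\,[\Gamma(\tilde b_i-b_i)]_j=\pm\lambda\delta_i,\qquad j\in A_i.$$

Fix the signs and the $i-1-|A_i|$ coordinates of $\tilde b_i$ outside $A_i$. The leading forms of these quadratic equations are $z_j(\Gamma_{A_iA_i}z)_j$. A common non-zero complex root with support $J$ would satisfy $\Gamma_{JJ}z_J=0$, which is impossible. The system thus has no solutions at infinity, and so has finitely many solutions. For each of them, the second part of (3) fixes $\|\xi\|$, leaving at most $T-i$ dimensions for $\xi$. The total is $T-|A_i|-1$, as claimed.

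Summing over $i$, the data satisfying (3) for a given $(\lambda,B,D)$ form a set of dimension at most $nT-p$.

*Step 4: conclusion.* The set of $(\lambda,B,D,\mathbf Z)$ satisfying (3) with $(B,D)\in\Theta_2$ is semialgebraic. Its dimension is at most

$$1+(p-2)+(nT-p)=nT-1.$$

Its projection onto the data is therefore a null set, which proves part (1). For fixed $\lambda$, the same count with $\Theta_1$ gives $(p-1)+(nT-p)=nT-1$. A countable union proves part (2). ∎

**Proof of Lemma 1:** Put $w_{ij}=0$ for $j\in F_i\setminus\{i\}$ and $w_{ij}=\infty$ otherwise. The estimate does not depend on $\lambda$. It is obtained by least squares regression of each $\mathbf Z_i$ on fewer than $T$ earlier vectors. Almost surely the regressors are linearly independent and all coefficients and residual vectors are non-zero. Now apply Theorem 1(2). ∎

The remaining proofs use two conventions.

For lower bounds, we assign each found edge under consideration to one family containing it. Let $E_i$ be the set of edges assigned to $F_i$, and let $V_i$ be the set of their endpoints. Put $t_i=|E_i|$ and $v_i=|V_i|$. The sets $E_i$ are disjoint, each $V_i$ is a clique of the moral graph $H$, and $E_1$ is empty.

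For constructions, we give a periodic collection of finite subsets of $\mathbb Z^d$ with distinct last elements. We keep those contained in the grid and make all other families singletons. Edge counts then equal their densities times $n$, up to $O(m^{d-1})$. Using two collections with the same ordering on the two sides of a coordinate hyperplane gives any convex combination of their densities.

**Proof of Theorem 2:** (1). Call $(u,e)$ a *flag* if $e\in E_i$ and $u\in V_i\setminus e$ for some $i$. This $i$ is determined by $e$. Give the flag weight $1/2$ if an edge of $E_i$ joins $u$ to an endpoint of $e$, and weight $1/4$ otherwise.

Charge the flag to the ordered pair $(u,y)$, where $y$ is the endpoint of $e$ farther from $u$ in the $L_1$ distance. Since $u\notin e$, we have $\|y-u\|_1\ge2$, so $\{u,y\}$ is a false edge.

The number of grid edges whose farther endpoint is $y$ equals the number of non-zero coordinates of $y-u$. If $\|y-u\|_1=2$, at most two flags are charged to $(u,y)$. Otherwise at most $d\le4$ are charged, and each has weight $1/4$. In both cases the charge is at most one. Writing $W_i$ for the total weight of the flags of $E_i$, we obtain

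$$2FP\ge\sum_iW_i.$$

Drop the index $i$, and let $c$ be the number of two-edge paths in the assigned edge set. With degrees taken in that set,

$$c=\sum_x\binom{\deg x}2\ge\sum_x(\deg x-1)=2t-v.$$

There are $t(v-2)$ flags. Since the grid has no triangles, exactly $2c$ of them have weight $1/2$. Hence

$$4W=t(v-2)+2c\ge(t-2)v+2t.$$

If $t=2$, the right side equals $4=6t-8$. If $t\ge3$, then $v\ge4$ and it is at least $6t-8$. Since $\varphi(0)=\varphi(1)=0$, we have $W/2\ge\varphi(t)$ in every case. Thus $FP\ge\sum_{i=2}^n\varphi(t_i)$, and Jensen's inequality gives the bound.

(2). Let $e_1,\dots,e_d$ be the unit vectors. For $a<b$, consider the square

$$Q(y;a,b)=\{y,\ y-e_a,\ y-e_b,\ y-e_a-e_b\}.$$

Used *whole*, it is one family with last element $y$, giving four found edges and two false ones. Alternatively it can be *split* into

$$\{y,\ y-e_a,\ y-e_b\}\quad\text{and}\quad\{y-e_b,\ y-e_a,\ y-e_a-e_b\}.$$

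These have last elements $y$ and $y-e_b$, and give four found edges and one false one.

It suffices to realize the following densities $(TP/n,FP/n)$.

- For $(0,0)$ use singletons, and for $(1,0)$ use the families $\{y,y-e_1\}$.
- For $(2,1/2)$, split $Q(y;1,2)$ whenever $y_1+y_2$ is even. These squares partition the edges in the first two directions, and the last elements are distinct by parity.
- For $(4,2)$ when $d=4$, use $Q(y;1,2)$ whole if $\sum_a y_a$ is even, and $Q(y;3,4)$ whole otherwise. These squares partition all edges.
- For $(3,5/4)$ when $d=3$, use the following table.

| $y \bmod 2$ | 100 | 101 | 010 | 110 | 011 | 001 |
|---|---|---|---|---|---|---|
| $(a,b)$ | (1,2) | (1,2) | (2,3) | (2,3) | (1,3) | (1,3) |
| Use | whole | split | whole | whole | whole | split |

In the last construction, the parity of $x_a$ determines the plane of the square containing the edge $\{x-e_a,x\}$, and exactly one listed square contains it. The split squares have their additional last elements in the unused classes 111 and 000. There are $4\cdot2+2=10$ false edges for every eight sites. ∎

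**Proof of Theorem 3:** (1). Any $s$ vertices of a hypercube span at most $\frac12s\log_2s$ edges (Hart, 1976). The same holds for the grid, which embeds in a hypercube by writing its coordinates in unary.

Let $D_u$ be one plus the degree of $u$ in $H$, so that

$$\sum_uD_u=n+2TP+2FP. \tag{4}$$

We may assume this sum is at most $nd^2$, since otherwise the result follows from $TP\le dn$. Then at most $n/\log d$ sites have $D_u>d^2\log d$. Assign only the found edges that avoid these sites. Their number is $\bar tn$, with $\bar t\ge(\rho-o(1))d$.

For each $u$, the sets $E_i$ with $u\in V_i$ are disjoint and lie within the closed neighborhood of $u$ in $H$. Therefore

$$\sum_it_iv_i=\sum_u\sum_{i:\,u\in V_i}t_i\le\tfrac12\log_2(d^2\log d)\sum_uD_u. \tag{5}$$

If $t_i\ge1$, then $t_i\le\frac12v_i\log_2(2t_i)$. Hence $t_iv_i\ge g(t_i)$, where $g(t)=2t^2/\log_2(2t)$. The function $g$ is convex on $[1,\infty)$, and $g(t)/t$ increases on $[2,\infty)$. Jensen's inequality over the at most $n$ nonempty sets gives $\sum_it_iv_i\ge ng(\bar t)$. With (5), this yields

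$$\sum_uD_u\ge(2-o(1))\,n(\rho d/\log_2d)^2,$$

and (4) completes the proof.

(2). Let $d'=\lceil\rho d\rceil$, and let $j$ be the least integer with $j2^{j-1}\ge d'$. Cover $\{1,\dots,d'\}$ by $\lceil d'/j\rceil\le2^{j-1}$ blocks $J$, each consisting of $j$ consecutive indices. Overlap is allowed.

Let $\sigma:\mathbb Z^d\to\mathbb F_2^j/\{\mathbf 0,\mathbf 1\}$ be the homomorphism that sends $e_a$ to the class of the unit vector with index $a\bmod j$. Give the blocks distinct labels $c_J$ in this quotient group. Whenever $\sigma(y)=c_J$, use the cube $y-\{0,1\}^J$ as the family of $y$ under the lexicographic ordering.

For $a\in J$, the edge $\{x-e_a,x\}$ lies in the cubes with last elements $x+\epsilon$, where $\epsilon\in\{0,1\}^J$ and $\epsilon_a=0$. On these $2^{j-1}$ points, $\sigma$ takes every value once. Thus all edges in the first $d'$ directions are found, apart from boundary terms.

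The cubes of one block form two collections of disjoint sets, so there are at most $2^{1-j}n$ of them. Hence

$$FP\le\lceil d'/j\rceil\,2^{1-j}n\binom{2^j}2\le\lceil d'/j\rceil\,2^jn.$$

Finally, $2^j<4d'/(j-1)$ and $j\sim\log_2d$. ∎

**Proof of Theorem 4:** (1). Let $\pm z_1,\dots,\pm z_k$ be the vertices of $K$. Call the edges $\{x,x+z_a\}$ *long*. The graph $G$ has $kn-O(m^{d-1})$ long edges. Assign only the found long edges. In this proof, a flag of $E_i$ is a pair $(u,e)$ with $u\in V_i$, $e\in E_i$ and $e\not\subset u+K$.

Fix $u$ and $a$. On each progression $x+\mathbb Zz_a$, the points of $u+K$ are consecutive. Map each long edge of the progression not contained in $u+K$ to its endpoint farther from those points. If there are no such points, map $\{y,y+z_a\}$ to $y+z_a$. This map is injective and takes values outside $u+K$. For a flag $(u,e)$, the image of $e$ is therefore joined to $u$ by a false edge. So there are at most $2k\,FP$ flags in total.

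We show by induction that any set of $t$ long edges, with endpoint set $X$, has at least $2(t-k+1)$ flags.

Suppose first that $X-X\subset K$. Two distinct parallel long edges $\{x,x+z_a\}$ and $\{y,y+z_a\}$ would put both points $z_a\pm(x-y)$ in $K$. This is impossible because $z_a$ is a vertex. If all $k$ directions occurred, then $\mathrm{conv}\,X-\mathrm{conv}\,X$ would equal $K$, contrary to assumption. So $t\le k-1$ and the claim is trivial.

Otherwise choose $u,y\in X$ with $u-y\notin K$, labelled so that $\deg y\le\deg u$ in the edge set. Delete all edges at $y$. This destroys the flags $(u,e)$ with $y\in e$ and the flags $(y,e')$ with $u\in e'$, and it creates none. We lose $\deg y\ge1$ edges and at least $2\deg y$ flags, which completes the induction.

Consequently

$$k\,FP\ge\sum_it_i-(k-1)n\ge n-FN-O(m^{d-1}).$$

(2). Write $K=P-P$, and use all lattice translates of $C=P\cap\mathbb Z^2$ as families. Their last elements are distinct. Since $C-C\subset K\cap\mathbb Z^2=N$, it remains to show that $N\subset C-C$.

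Let $0\ne z\in N$. Some chord of $P$ parallel to $z$ has length at least $\|z\|$. Chord length is a piecewise linear function of the position of the line, with breakpoints and endpoints at lines through vertices of $P$. A longest such chord can therefore be chosen to end at a vertex $p$. One of $p\pm z$ then lies in $P$, and so in $C$. ∎

**Proof of Lemma 2:** The multiset of counterclockwise boundary steps of a Minkowski sum of lattice polygons is the union of those of the summands. The steps of $-P$ are the negatives of the steps of $P$, and the steps of $K$ are $\pm s_1,\dots,\pm s_q$. If $K=P-P$, the steps of $P$ are therefore a signing of $s_1,\dots,s_q$, and they sum to zero.

Conversely, a signing with sum zero, arranged by angle, bounds a convex lattice polygon $P$. The polygons $P-P$ and $K$ have the same steps and are both symmetric about zero, so they coincide. ∎

**Proof of Proposition 1:** The steps in Lemma 2 are $r$ copies each of $(-1,1)$ and $(-1,-1)$. So $K$ is factorable exactly when $r$ is even. Theorem 4, with $k=2$, gives the even case and the lower bound in the odd case. It remains to construct the cases $\theta=0$ and $\theta=1$ for odd $r$.

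Use the coordinates $(u,v)=(x_1+x_2,\,x_1-x_2)$, ordered lexicographically. Sites are the integer pairs with $u\equiv v\pmod 2$. Two sites are neighbors when both coordinates differ by at most $r$.

For $\theta=0$, use all translates by sites of the set of sites in $[0,r]^2$. There are no false edges. For a neighbor difference $(a,b)$, the integer points $p$ with $p$ and $p+(a,b)$ in $[0,r]^2$ form a rectangle. Unless $|a|=|b|=r$, it has at least two points and so contains a site. Among the remaining differences, $\pm(r,r)$ occur and $\pm(r,-r)$ do not. Exactly one edge per site is missed.

For $\theta=1$, define

$$C^\pm=\{(0,0),(0,r+1)\}\cup\{\text{sites with }0\le\pm u\le r,\ 1\le v\le r\}.$$

Use $p+C^+$ and $p+C^-$ for every site $p$ with even coordinates. Their last elements are $p+(r,r)$ and $p+(0,r+1)$, and these are all distinct by parity. The only false edge in either family is $\{p,\,p+(0,r+1)\}$, so false edges have density $1/2$.

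To see that all edges are found, take neighbors $y,y'$ with $v(y)\le v(y')$. Let $u_0$ be the smaller of their first coordinates. In each case below, one of $p+C^\pm$ contains both sites.

- If $v(y)<v(y')$ and $v(y)$ is even, take $p=y$.
- If $v(y)<v(y')$ and $v(y')$ is even, take $p=y'-(0,r+1)$.
- If both values are odd, the coordinates differ by at most $r-1$. Take $p=(u_0-1,\,v(y)-1)$.
- If $v(y)=v(y')$ is even, then $r\ge3$. Take $p=(u_0,\,v(y)-2)$. ∎

**Proof of Proposition 2:** Let $o_i$ be the number of vertices of odd degree in $E_i$, and let $f_i$ be the number of false edges within $V_i$. The sets $E_i$ and the missed edges partition $E$. Hence $\omega\le2FN+\sum_io_i$ and $|E|=FN+\sum_it_i$, which give

$$\omega-2(3n-|E|)\le4FN+\sum_i(o_i+2t_i-6).$$

We check that each summand is at most $8f_i$.

- If $v_i\le3$, the summand is at most zero.
- If $v_i=4$, then $f_i\ge1$ and $t_i\le5$, with $o_i=2$ when $t_i=5$. The summand is at most 6.
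- If $v_i=5$, Turán's theorem gives $t_i\le8$ and $f_i\ge2$. Since $o_i\le4$, the summand is at most 14.
- If $v_i\ge6$, planarity gives $t_i\le3v_i-6$ and $f_i\ge(v_i-3)(v_i-4)/2$. The summand is at most $7v_i-18\le8f_i$.

Each vertex lies in at most $\Delta$ of the sets $V_i$, so $\sum_if_i\le\Delta\,FP$. ∎

## References

Datta, A., Banerjee, S., Hodges, J. S., and Gao, L. (2019), "Spatial disease mapping using directed acyclic graph auto-regressive (DAGAR) models," *Bayesian Analysis*, 14, 1221–1244.

Fan, J. and Li, R. (2001), "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Gao, S. and Lauder, A. G. B. (2001), "Decomposition of polytopes and polynomials," *Discrete and Computational Geometry*, 26, 89–104.

Hart, S. (1976), "A note on the edges of the $n$-cube," *Discrete Mathematics*, 14, 157–163.

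Hoffman, A. J., Martin, M. S., and Rose, D. J. (1973), "Complexity bounds for regular finite difference and finite element grids," *SIAM Journal on Numerical Analysis*, 10, 364–369.

Huang, J. Z., Liu, N., Pourahmadi, M., and Liu, L. (2006), "Covariance matrix selection and estimation via penalised normal likelihood," *Biometrika*, 93, 85–98.

Khare, K., Oh, S.-Y., Rahman, S., and Rajaratnam, B. (2019), "A scalable sparse Cholesky based approach for learning high-dimensional covariance matrices in ordered data," *Machine Learning*, 108, 2061–2086.

Lauritzen, S. L. and Spiegelhalter, D. J. (1988), "Local computations with probabilities on graphical structures and their application to expert systems," *Journal of the Royal Statistical Society, Series B*, 50, 157–224.

Li, Y., Korb, K., and Allison, L. (2019), "The complexity of morality: checking Markov blanket consistency with DAGs via morality," arXiv preprint.

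Lindgren, F., Rue, H., and Lindström, J. (2011), "An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach," *Journal of the Royal Statistical Society, Series B*, 73, 423–498.

Loh, P.-L. and Bühlmann, P. (2014), "High-dimensional learning of linear causal networks via inverse covariance estimation," *Journal of Machine Learning Research*, 15, 3065–3105.

Misra, S., Vuffray, M., and Lokhov, A. Y. (2020), "Information theoretic optimal learning of Gaussian graphical models," *Proceedings of the 33rd Conference on Learning Theory*.

Roberts, F. S. and Sheng, L. (1998), "Phylogeny numbers," *Discrete Applied Mathematics*, 87, 213–228.

Rose, D. J. (1970), "Triangulated graphs and the elimination process," *Journal of Mathematical Analysis and Applications*, 32, 597–609.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

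Verma, T. S. and Pearl, J. (1993), "Deciding morality of graphs is NP-complete," *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 391–399.

Whittle, P. (1954), "On stationary processes in the plane," *Biometrika*, 41, 434–449.

Yu, G. and Bien, J. (2017), "Learning local dependence in ordered data," *Journal of Machine Learning Research*, 18(42), 1–60.

Yuan, M. and Lin, Y. (2007), "Model selection and estimation in the Gaussian graphical model," *Biometrika*, 94, 19–35.

Zhu, Z. and Liu, Y. (2007), "Estimating spatial covariance using penalized likelihood with weighted $L_1$ penalty," manuscript of July 5, University of North Carolina at Chapel Hill.
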